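\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Trade-off Between Factorizations and Recycled Solves\\
with Application to Kernel Regularized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
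\maketitle

\begin{abstract}
Quadratic majorization with fixed curvature factorizes one matrix and reuses it, whereas Newton, reweighted least squares and interior point methods factorize a new matrix at every step. We determine what each additional factorization is worth. For empirical risk minimization with $n$ observations, convex Lipschitz losses and a quadratic penalty, we find for every $r\ge1$, up to logarithmic factors, how many matrix-vector products and linear solves a deterministic algorithm with $r$ factorizations needs to reach relative accuracy $\epsilon$. Unless it is cheaper to read the whole design, the answer is $n^{1/3}\epsilon^{-2/3}$ for one factorization and $\min\{n^{1/3}\epsilon^{-4/9},n^{3/7}\epsilon^{-2/7}\}$ for two, and a closed formula covers all $r$. When $\epsilon\ge n^{-1/2}$, about $\log\log(1/\epsilon)$ factorizations are as good as any larger number. The upper bound does not depend on the smoothness of the loss, the conditioning of the design or the regularization parameter. The lower bound allows arbitrary adaptively chosen weights, and it holds for kernel quantile regression, with or without smoothing, kernel logistic regression and support vector machines.
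\end{abstract}

\noindent\textbf{Keywords:} Fixed Curvature, Matrix Factorization, Oracle Complexity, Quantile Regression, Kernel Methods

\section{Introduction}
We study the cost of minimizing
\begin{equation}\label{eq:f}
f(x)=\sum_{i=1}^n \ell_i\big((Ax)_i\big)+\frac12\|Bx\|^2,\qquad x\in\Real^m,
\end{equation}
where $A\in\Real^{n\times m}$ has full column rank, $B\in\Real^{m\times m}$ may be zero, and every loss $\ell_i:\Real\to[0,\infty)$ is convex and $1$-Lipschitz. Sketched kernel quantile regression and kernel logistic regression have this form. Many algorithms for \eqref{eq:f} solve linear systems in curvature matrices
\[
H_w=A^\top WA+B^\top B,\qquad W=\diag(w),\quad w\in(0,\infty)^n .
\]
For dense data, forming and factorizing $H_w$ by standard methods takes $O(nm^2)$ operations. A solve with a stored factorization, or a product with $A$, takes $O(nm)$.

Newton's method changes $w$ at every step. \citet{heng2025} advocate the opposite policy. Their QMME algorithm fixes one matrix $H_w$ that majorizes the Hessian, factorizes it once, and accelerates the resulting iteration by extrapolation. They prove convergence, and their experiments show that the cheaper iterations can outweigh their larger number. This leaves open how many iterations a fixed matrix must cost, and what a second or third factorization would buy. We answer both questions in the following model.

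\begin{definition}\label{def:model}
An algorithm is given the losses, the matrix $B$, and numbers $R,\epsilon>0$. It learns about $A$ only through \emph{queries}, each of which returns $Ax$, $A^\top y$ or $H_w^{-1}c$. The arguments $x,y,c,w$ are chosen adaptively, the answers are exact, and all other computation is free. The algorithm uses \emph{$r$ factorizations} if its queries involve at most $r$ distinct vectors $w$. Its output $\hat x$ is an \emph{$\epsilon$-solution} if
\[
f(\hat x)\le f_R+\epsilon R,\qquad\text{where } f_R=\min\{f(x):\|Ax\|_1\le R\}.
\]
\end{definition}

The point $x=0$ is always a $1$-solution. For quantile regression, $\epsilon$ corresponds to the usual relative error (Section~\ref{sec:quantile}).

\subsection{Contributions}
Put $\alpha_k=1-2^{-k}$ and
\begin{equation}\label{eq:Tr}
T_r(\epsilon)=\min_{0\le k\le r}\left(\frac{n^{\alpha_k+r-k}}{\epsilon}\right)^{1/(3\alpha_k+2(r-k))},
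\qquad T_\infty(\epsilon)=\min\big\{(n/\epsilon)^{1/3},\,n^{1/2}\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C>0$ with the following property. Let $1\le m\le n/2$, $r\ge1$, $0<\epsilon<10^{-3}$ and $T^*=\min\{m,T_r(\epsilon)\}$.\\
(i) There is a deterministic algorithm that finds an $\epsilon$-solution of every problem \eqref{eq:f} with $r$ factorizations and at most $C\,T^*\log^7(n/\epsilon)$ queries.\\
(ii) Let $\bar r=r$ if $r<\log_2(1/\epsilon)$, and $\bar r=1$ otherwise. For each of the check, smoothed check, logistic and hinge losses, there are responses and a radius $R$ such that the following holds for $B=\sqrt\lambda I$ and all sufficiently small $\lambda\ge0$. Every deterministic algorithm with $r$ factorizations and at most $T$ queries, where $1\le T\le c_0T^*/\bar r$, fails to find an $\epsilon$-solution for some $A$.
\end{theorem}

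\begin{table}[ht]
\centering
\caption{Optimal number of queries, up to logarithmic factors and the cap $m$.}\label{tab:rates}
\begin{tabular}{ll}
\toprule
Factorizations & Queries\\
\midrule
$1$ & $n^{1/3}\epsilon^{-2/3}$\\
$2$ & $\min\{n^{1/3}\epsilon^{-4/9},\ n^{3/7}\epsilon^{-2/7}\}$\\
$3$ & $\min\{n^{1/3}\epsilon^{-8/21},\ n^{7/17}\epsilon^{-4/17},\ n^{5/11}\epsilon^{-2/11}\}$\\
$\log_2(1/\epsilon)$ or more & $\min\{n^{1/3}\epsilon^{-1/3},\ n^{1/2}\}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} lists the first cases. The theorem has three consequences.
\begin{itemize}
\item One factorization can do more than the standard analysis of extrapolation shows. Smoothing and extrapolation give $O(\sqrt n/\epsilon)$ iterations for quantile regression. The optimal count with a matrix of the same form is $n^{1/3}\epsilon^{-2/3}$. Up to logarithms, this is the leading term of the bound of \citet{ene2019}, who refactorize at every step.
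\item Further factorizations have rapidly diminishing value. For $\epsilon\ge n^{-1/2}$, the minimum in \eqref{eq:Tr} is attained at $k=r$. The exponent of $1/\epsilon$ is then $1/(3\alpha_r)=2/3,\,4/9,\,8/21,\dots$, and $1+\lceil\log_2\log_2(1/\epsilon)\rceil$ factorizations bring $T_r$ within a constant factor of $T_\infty$.
\item The same trade-off governs the whole class. No convex Lipschitz loss is harder than the check loss, and logistic regression is already as hard.
\end{itemize}

\subsection{Related Works}
\paragraph{Fixed Curvature and Lazy Hessians}
Fixed quadratic majorants go back at least to \citet{bohning1988}, and caching a factorization is standard in ADMM \citep{boyd2011}. \citet{doikov2023} reuse a Hessian for several steps, and \citet{zhang2026} obtain near-optimal bounds for such methods on black-box convex functions with Lipschitz Hessian. Those bounds depend on smoothness constants. In Definition~\ref{def:model} the loss is known and may be nonsmooth, and the weights need not come from any Hessian.

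\paragraph{Reweighted Least Squares and Interior Point Methods}
Following \citet{christiano2011} and \citet{chin2013}, \citet{ene2019} solve $\ell_1$ and $\ell_\infty$ regression with $O(n^{1/3}\epsilon^{-2/3}\log(1/\epsilon)+\epsilon^{-2}\log n)$ weighted solves. \citet{carmon2020} give accelerated methods for $\ell_\infty$ and logistic regression. Interior point methods take $O(\sqrt n\log(n/\epsilon))$ steps \citep{renegar1988} and are a standard solver for quantile regression \citep{portnoy1997}. All of these methods keep changing their weights, although low-rank updates can make the changes cheaper \citep{karmarkar1984}. \citet{lee2014} replace $\sqrt n$ by $\sqrt m$ using leverage scores, which they estimate by randomization. So when $m\ll n$, the restriction to deterministic algorithms in Theorem~\ref{thm:main}(ii) matters.

\paragraph{Oracle Complexity}
Lower bounds for algorithms that use only matrix-vector products are known for matrix games \citep{kornowski2025}, linear systems \citep{derezinski2026}, and packing and covering programs \citep{diakonikolas2026}. They do not apply once solves are allowed. The closest upper bound is that of \citet{loginov2026}, who extend a result of Ouyang for quadratics. They obtain the rate $T^{-3}$, up to logarithms, for Euclidean-smooth minimization over an $\ell_1$ ball, by chasing nested convex sets with Steiner points \citep{bubeck2020}. For $r=1$ and unpenalized median regression, our upper bound can also be deduced by applying their theorem to the squared distance from an affine subspace. Lemma~\ref{lem:separate} exploits the same smallness of the $\ell_1$ ball with a different, deterministic selector. We also use the level method \citep{lemarechal1995}, the entropic barrier \citep{bubeck2015}, a variant of the change of density of \citet{lewis1978}, and a resisting oracle \citep{nemirovski1983}. We know of no published result that determines the dependence on $r$.

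\subsection{Notation and Organization}
We write $\|\cdot\|$ for the Euclidean norm, $\diam_p$ for diameter in $\ell_p$, and $g^*$ for the convex conjugate of $g$. The indicator vector of a set $J$ is $\one_J$, the $i$th unit vector is $e_i$, and $Z|_J$ is the restriction of a subspace $Z$ to the coordinates in $J$. Constants in $O(\cdot)$ are absolute.

Section~\ref{sec:upper} presents the algorithm and proves Theorem~\ref{thm:main}(i). Section~\ref{sec:lower} constructs the hard designs. Section~\ref{sec:kernel} applies both results to kernel methods and completes the proof of Theorem~\ref{thm:main}(ii). Section~\ref{sec:conclusion} concludes. Two elementary proofs are in the appendix.

\section{Algorithm and Convergence Analysis}\label{sec:upper}
Both bounds rest on one principle: a new factorization and $T$ queries improve the accuracy from $\delta$ to about
\[
\psi_T(\delta)=\min\left\{\left(\frac{n\delta}{T^3}\right)^{1/2},\ \frac{n\delta}{T^2}\right\}.
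\]
Let $\psi_T^j$ denote the $j$-fold iterate of this increasing map. The next lemma is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:psi}
Let $0<\epsilon<1$ and $\kappa\ge1$.\\
(i) For $T=T_r(\epsilon)$, the sequence $\psi_T^j(1)$ is decreasing, $\psi_T^r(1)=\epsilon$, and $\psi_T(\delta)\le\delta$ for $\epsilon<\delta\le1$.\\
(ii) $\psi_{T/\kappa}\ge\kappa^{3/2}\psi_T$, $\ \psi_T(\delta/\kappa)\ge\psi_T(\delta)/\kappa$, and $T_r(\epsilon/\kappa)\le\kappa T_r(\epsilon)$.\\
(iii) $\psi_{T_\infty(\epsilon)}(\epsilon)\ge\epsilon$ and $T_r(\epsilon)\ge T_\infty(\epsilon)$. If $r\ge\log_2(1/\epsilon)$, then $T_r(\epsilon)\le2T_\infty(\epsilon)$.
\end{lemma}

In this section we assume $R=n$. To arrange this, put $\kappa=n/R$ and replace $A$, $B$ and $\ell_i(t)$ by $\kappa A$, $\sqrt\kappa B$ and $\kappa\ell_i(t/\kappa)$. Write $z=(z',z'')\in\Real^n\times\Real^m$ and define
\begin{gather*}
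V=\{(Ax,Bx):x\in\Real^m\},\qquad \cC=\{z:\|z'\|_1\le4n\},\\
F(z)=\sum_{i=1}^n\ell_i(z_i)+\tfrac12\|z''\|^2,\qquad F_\delta(z)=F(z)+\delta\|z'\|_1 .
\end{gather*}

A \emph{scaling at level $\delta$} is a positive vector $s\in\Real^{n+m}$ with $s_i=\sqrt\delta$ for $i>n$. Let $S=\diag(s)$. To \emph{split} a vector $v$ is to write $v=u+S^2y$ with $u\in V$ and $y\in V^\perp$. This takes three queries, because $u=(Ax,Bx)$ with
\begin{equation}\label{eq:split}
x=H_w^{-1}(A^\top Wv'+B^\top v''),\qquad w_i=\delta/s_i^2\quad(i\le n).
\end{equation}
The algorithm stores the span $U\subseteq V$ of all vectors $u$ found so far, with their coefficients, and the span $Y\subseteq V^\perp$ of all vectors $y$.

New scalings are computed from smoothed losses. For $0<\delta\le1/2$ and $\nu>0$, let $\tilde\ell_i$ be the conjugate of
\begin{equation}\label{eq:smooth}
\tilde\ell_i^*(y)=\nu\log\left(\frac{\delta}{2\nu}\int_\Real\exp\Big(\frac{ty-\ell_i(t)-2\delta|t|}{\nu}\Big)\,dt\right),
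\end{equation}
and put $\sigma_i=(\nu/\tilde\ell_i'')^{1/2}$. For a nonempty $J\subseteq\{1,\dots,n\}$, let $\Phi_{\delta,J}$ be obtained from $F_\delta$ by replacing $\ell_i+\delta|\cdot|$ with $\tilde\ell_i$ for each $i\in J$, using
\[
\nu=\frac{\delta n}{|J|\log(2/\delta)}.
\]
Algorithm~\ref{alg:main} states the method. We call an iteration of its for loop a \emph{phase}, and an iteration of its outer while loop a \emph{pass}.

\begin{algorithm}[ht]
\caption{Minimization with $k$ factorizations}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Levels $\delta_0=1$ and $\delta_j\le\delta_{j-1}/2$ for $j=1,\dots,k$. Start with $U=Y=\{0\}$ and $s=\one$.
\FOR{$j=1,\dots,k$}
\STATE Factorize the matrix in \eqref{eq:split} for the scaling $s$ at level $\delta_{j-1}$. Set $J=\{1,\dots,n\}$.
\WHILE{$J\ne\emptyset$}
\STATE Set $\Phi=\Phi_{\delta_j,J}$. Let $\hat z$ minimize $\Phi$ on $\cC\cap Y^\perp$, and let $\bar z$ minimize $\Phi$ on $U$.
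\WHILE{$3\gamma:=\Phi(\bar z)-\Phi(\hat z)>\nu|J|/24$}
\STATE Set $\cP'=\{z\in\cC\cap Y^\perp:\Phi(z)\le\Phi(\hat z)+\gamma\}$, $\cQ'=\{y\in U^\perp:-\Phi^*(y)\ge\Phi(\bar z)-\gamma\}$.
\STATE Enlarge $U$ and $Y$ by Lemma~\ref{lem:separate}, and recompute $\hat z$ and $\bar z$.
\ENDWHILE
\STATE If $\bar z\notin\cC$, return the coefficients of $\bar z$.
\STATE Remove from $J$ each $i$ with $|\bar z_i-\hat z_i|\le\sigma_i(\hat z_i)/2$, and set $s_i^+=\min\{1,\sigma_i(\hat z_i)\}$.
\ENDWHILE
\STATE Set $s_i=s_i^+$ for $i\le n$ and $s_i=\sqrt{\delta_j}$ for $i>n$.
\ENDFOR
\STATE Return the coefficients of $\bar z$.
\end{algorithmic}
\end{algorithm}

All queries are made by the following routine, which never changes the matrix.

\begin{lemma}\label{lem:separate}
Let $\cP',\cQ'\subset\Real^{n+m}$ be nonempty compact convex sets with $|\langle p,q\rangle|\ge\gamma>0$ for all $p\in\cP'$ and $q\in\cQ'$. Suppose that
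\[
\diam_1(S^{-1}\cP')\le R_1,\qquad \diam_1(S\cQ')\le R_1',\qquad \diam_2(S\cQ')\le R_2',
\]
and let $M=1+\min\{(R_1R_1'/\gamma)^{1/2},(R_1R_2'/\gamma)^{2/3}\}$. Then $O(M\log^3n)$ splits with the scaling $s$ enlarge $U$ and $Y$ so that $\cP'\cap Y^\perp$ or $\cQ'\cap U^\perp$ is empty.
\end{lemma}

\begin{proof}
Apply $S^{-1}$ to $V,U,\cP'$ and $S$ to $V^\perp,Y,\cQ'$. This reduces the claim to $S=I$, where splitting $v$ puts $v$ into $U+Y$. Let $\bar n=n+m$, and let $\Pi$ be the orthogonal projector onto $(U+Y)^\perp$. Then
\begin{equation}\label{eq:pair}
\langle p,q\rangle=\langle\Pi p,\Pi q\rangle\qquad\text{whenever } p\perp Y\text{ and } q\perp U.
\end{equation}

Fix $\bar p\in\cP'$. Every point of $\cP'$ has the form $\bar p+R_1(\pi^+-\pi^-)$ for a probability vector $\pi=(\pi^+,\pi^-)\in\Real^{2\bar n}$. We run rounds $t=0,1,\dots$ as long as both intersections are nonempty. In round $t$, let $\pi_t$ have maximal entropy among the probability vectors that represent a point of $\cP'\cap Y^\perp$, and call that point $p_t$. If the first term attains the minimum in $M$, choose $q_t\in\cQ'\cap U^\perp$ by the same rule with $R_1'$. Otherwise let $q_t$ be the point of $\cQ'\cap U^\perp$ nearest to a fixed $\bar q\in\cQ'$. Call an index $i$ \emph{heavy} if a probability vector chosen in this round has $\pi_i^+>1/M$ or $\pi_i^->1/M$. End the round by splitting $p_t$, $q_t$, and every $e_i$ with $i$ heavy that has not been split in an earlier round. By \eqref{eq:pair}, $\Pi p_t\neq0$ at the start of the round. So every round enlarges $U+Y$, and there are at most $\bar n$ rounds.

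Let $h_t$ be the entropy of $\pi_t$, and let $\chi_t=\sqrt{\pi_t}$ entrywise. The feasible sets are convex and nested. The Pythagorean inequality for entropy projections \citep{csiszar1975} and the comparison between Hellinger distance and relative entropy give
\begin{equation}\label{eq:pyth}
\|\chi_t-\chi_{t'}\|^2\le\mathrm{KL}(\pi_t\,\|\,\pi_{t'})\le h_{t'}-h_t\qquad(t'\le t),
\end{equation}
and $0\le h_t\le\log(2\bar n)$.

We first count the indices that are ever heavy. The interval $[0,t]$ is a union of dyadic intervals of distinct lengths, so
\[
\max_t\chi_{t,i}\le\chi_{0,i}+\sum_{j\le\log_2\bar n}\Big(\sum_l\big(\chi_{(l+1)2^j,i}-\chi_{l2^j,i}\big)^2\Big)^{1/2},
\]
where $l$ runs over the intervals whose endpoints are rounds. Taking the Euclidean norm over $i$ and telescoping \eqref{eq:pyth} for each $j$ gives $\sum_i\max_t\pi_{t,i}=O(\log^3n)$. The same holds for $q_t$ under the entropy rule. Hence $O(M\log^3n)$ unit vectors are split in total.

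It remains to count the \emph{quiet} rounds, meaning the rounds $t\ge1$ that split no unit vector. At the start of a quiet round, $\Pi$ annihilates $p_{t-1}$, $q_{t-1}$, and every $e_i$ that is heavy in round $t-1$ or $t$. On the other indices, each entry of $\pi_t-\pi_{t-1}$ is at most $2M^{-1/2}$ times the corresponding entry of $\chi_t-\chi_{t-1}$ in absolute value. Therefore
\[
\|\Pi p_t\|^2\le\frac{8R_1^2}{M}\|\chi_t-\chi_{t-1}\|^2,
\qquad\sum_{t\text{ quiet}}\|\Pi p_t\|^2\le\frac{8R_1^2\log(2\bar n)}{M}.
\]
Under the entropy rule, $q_t$ satisfies the same bound with $R_1'$. Under the nearest point rule,
\[
\|\Pi q_t\|^2\le\|q_t-q_{t-1}\|^2\le\|q_t-\bar q\|^2-\|q_{t-1}-\bar q\|^2,
\]
so the sum is at most $(R_2')^2$. By \eqref{eq:pair}, $\gamma\le\|\Pi p_t\|\|\Pi q_t\|$ in every round. By Cauchy--Schwarz, the number of quiet rounds is at most $8R_1R_1'\log(2\bar n)/(M\gamma)$ under the first rule and $R_1R_2'(8\log(2\bar n)/M)^{1/2}/\gamma$ under the second. In each case this is $O(M\log n)$.
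\end{proof}

The smoothing \eqref{eq:smooth} assigns a local length scale to an arbitrary convex loss.

\begin{lemma}\label{lem:smooth}
The function $\tilde\ell_i$ is finite and smooth on $\Real$, $\sigma_i$ is positive and $1$-Lipschitz, and
\[
\ell_i(z)+\delta|z|\le\tilde\ell_i(z)\le\ell_i(z)+2\delta|z|+\nu\log(2/\delta).
\]
Moreover, let $\hat z\in\Real$ and $\sigma=\sigma_i(\hat z)$, and put $\omega(t)=t-\log(1+t)$.\\
(i) For all $z$, $\ \tilde\ell_i(z)-\tilde\ell_i(\hat z)-\tilde\ell_i'(\hat z)(z-\hat z)\ge\nu\,\omega(|z-\hat z|/\sigma)$.\\
(ii) If $|\bar z-\hat z|\le\sigma/2$, then for all $y$, $\ \tilde\ell_i(\bar z)+\tilde\ell_i^*(y)-\bar zy\ge\frac\sigma4|y-\tilde\ell_i'(\bar z)|-\frac\nu2$.
\end{lemma}

\begin{proof}
The integral in \eqref{eq:smooth} is finite exactly when $y$ lies strictly between the two asymptotic slopes of $\ell_i+2\delta|\cdot|$. The normalized integrands therefore form a regular exponential family with support $\Real$, and the mean map $(\tilde\ell_i^*)'$ is a diffeomorphism onto $\Real$ \citep{barndorff1978}. Thus $\tilde\ell_i$ is smooth, and $\sigma_i(z)$ is the standard deviation of the member with mean $z$. If $\mu_3$ is its third central moment, differentiation gives $\sigma_i'=\mu_3/(2\sigma_i^3)$. Each member is log-concave, and every centered log-concave random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ \citep[Lemma~2]{bubeck2015}. Hence $|\sigma_i'|\le1$.

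Since $\frac{\delta}{2\nu}\exp(-\delta|t|/\nu)$ is a probability density, $\tilde\ell_i^*\le(\ell_i+\delta|\cdot|)^*$. This gives the lower bound on $\tilde\ell_i$. For the upper bound, substitute $t=z+u$ in \eqref{eq:smooth}. The function $\ell_i+2\delta|\cdot|$ is $2$-Lipschitz, and $\int\exp((uy-2|u|)/\nu)\,du\ge\nu$. So $\tilde\ell_i^*(y)\ge zy-\ell_i(z)-2\delta|z|-\nu\log(2/\delta)$ for every $y$.

For (i), integrate $\tilde\ell_i''(\hat z+u)\ge\nu/(\sigma+|u|)^2$ twice. For (ii), note that $\sigma_i\ge\sigma/4$ within distance $\sigma/4$ of $\bar z$. Hence, at the two points $z=\bar z\pm\sigma/4$,
\[
\tilde\ell_i(z)\le\tilde\ell_i(\bar z)+\tilde\ell_i'(\bar z)(z-\bar z)+\nu/2 .
\]
Insert the better of these points into $\tilde\ell_i^*(y)\ge zy-\tilde\ell_i(z)$.
\end{proof}

By Lemma~\ref{lem:smooth} and the choice of $\nu$,
\begin{equation}\label{eq:sandwich}
F_\delta\le\Phi_{\delta,J}\le F_{2\delta}+\delta n .
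\end{equation}
In particular $\Phi_{\delta,J}$ is coercive, so the minimizers in Algorithm~\ref{alg:main} exist. The next definition is the invariant that one phase hands to the next.

\begin{definition}\label{def:local}
Given $U,Y$ and $\delta$, let $a=\min_{\cC\cap Y^\perp}F$ and
\[
\cP=\{z\in\cC\cap Y^\perp:F(z)\le a+11\delta n\},\qquad \cQ=\{y\in U^\perp:-F_\delta^*(y)\ge a-\delta n\}.
\]
Let $L=C_1\log(2n/\delta)$, where $C_1$ is a large absolute constant. The state $(U,Y,s)$ is \emph{localized at level $\delta$} if $\min_UF_\delta\le a+10\delta n$ and
\[
\diam_1(S^{-1}\cP)\le Ln,\qquad\diam_1(S\cQ)\le L\delta n,\qquad\diam_2(S\cQ)^2\le L\delta n .
\]
\end{definition}

The initial state is localized at level $1$. Indeed, $F(0)\le a+4n$ because the losses are $1$-Lipschitz. For $z\in\cP$ we have $\|z'\|_1\le4n$ and $\frac12\|z''\|^2=F(z)-F(z',0)\le11n$. For $y\in\cQ$ we have $\|y'\|_\infty\le2$ and $\frac12\|y''\|^2\le F_1(0)+F_1^*(y)\le5n$. The diameter bounds follow since $m\le n$.

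\begin{lemma}\label{lem:pass}
Suppose that phase $j$ starts in a state localized at level $\delta_{j-1}$. Then each of its passes makes
\[
O\big(\log^5(n/\delta_j)\big)\cdot\min\big\{(n\delta_{j-1}/\delta_j)^{1/2},\ (n\delta_{j-1}/\delta_j^2)^{1/3}\big\}
\]
queries and ends with $F(\bar z)\le f_R+4\delta_jn$. If $\bar z\notin\cC$, then $F(\bar z)<f_R$. Otherwise the pass removes at least half of $J$.
\end{lemma}

\begin{proof}
Form $a,\cP,\cQ$ at level $\delta_{j-1}$ from the state at the start of the phase. By \eqref{eq:sandwich}, $F\le\Phi\le F_{\delta_{j-1}}+\delta_{j-1}n$. Since $U$ and $Y$ only grow, whenever the inner loop runs we have
\[
a\le\Phi(\hat z)<\Phi(\bar z)\le a+11\delta_{j-1}n .
\]
Together with $-F^*_{\delta_{j-1}}\ge-\Phi^*-\delta_{j-1}n$, this gives $\cP'\subseteq\cP$ and $\cQ'\subseteq\cQ$. For $z\in\cP'$ and $y\in\cQ'$, we have $\langle z,y\rangle\le\Phi(z)+\Phi^*(y)\le-\gamma$. Fenchel duality gives $\Phi(\bar z)=\max_{U^\perp}(-\Phi^*)$, so $\cQ'$ is nonempty. Lemma~\ref{lem:separate} therefore applies, and it either raises $\Phi(\hat z)$ or lowers $\Phi(\bar z)$ by at least $\gamma$. Thus $\gamma$ shrinks geometrically, and it is at least $\delta_jn/(72\log(2/\delta_j))$ in every call. Summing the cost with $R_1=Ln$ and $R_1'=(R_2')^2=L\delta_{j-1}n$ proves the query bound.

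Let $z^*\in V$ attain $f_R$, so that $\|(z^*)'\|_1\le n$. On exit from the inner loop,
\[
F(\bar z)+\delta_j\|\bar z'\|_1\le\Phi(\bar z)\le\Phi(\hat z)+\delta_jn\le\Phi(z^*)+\delta_jn\le f_R+4\delta_jn .
\]
This proves the two claims about $F(\bar z)$.

Write $\Phi(z)=\sum_{i=1}^{n+m}\Phi_i(z_i)$. Choose $\hat y\in\partial\Phi(\hat z)$ with $\langle\hat y,z-\hat z\rangle\ge0$ on $\cC\cap Y^\perp$, and put $D_i(t)=\Phi_i(t)-\Phi_i(\hat z_i)-\hat y_i(t-\hat z_i)\ge0$. Then
\begin{equation}\label{eq:bregman}
\sum_iD_i(z_i)\le\Phi(z)-\Phi(\hat z)\qquad(z\in\cC\cap Y^\perp).
\end{equation}
If $\bar z\in\cC$, this gives $\sum_iD_i(\bar z_i)\le\nu|J|/24$. So at least half of the indices in $J$ have $D_i(\bar z_i)\le\nu/12<\nu\omega(1/2)$. By Lemma~\ref{lem:smooth}(i), these indices are removed.
\end{proof}

\begin{lemma}\label{lem:phase}
If phase $j$ starts in a state localized at level $\delta_{j-1}$ and does not return early, then it ends in a state localized at level $\delta_j$.
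\end{lemma}

\begin{proof}
Put $\delta=\delta_j$, and now form $a,\cP,\cQ$ at level $\delta$ from the subspaces at the end of the phase. Fix one pass, with its initial set $J$ and its $\nu,\Phi,\hat z,\bar z$. On $\cC$ we have $F\le\Phi\le F+9\delta n$. Since $Y$ only grows, $\Phi(\hat z)\le a+9\delta n$. Since $\bar z\in\cC\cap V$, also $\Phi(\bar z)\ge a$. The exit test then gives
\[
\Phi(\hat z)\ge a-\delta n,\qquad F_\delta(\bar z)\le\Phi(\bar z)\le a+10\delta n .
\]
The second bound is the first requirement of Definition~\ref{def:local}.

Let $z\in\cP$ and $y\in\cQ$, and put $D_i'=\Phi_i(\bar z_i)+\Phi_i^*(y_i)-\bar z_iy_i\ge0$. From \eqref{eq:bregman}, and from $\langle\bar z,y\rangle=0$ and $\Phi^*\le F_\delta^*$, we obtain
\begin{equation}\label{eq:budgets}
\sum_iD_i(z_i)\le21\delta n,\qquad\sum_iD_i'\le11\delta n .
\end{equation}
Abbreviate $\sigma_i=\sigma_i(\hat z_i)$ and $\bar y_i=\tilde\ell_i'(\bar z_i)$. Apply Lemma~\ref{lem:smooth} with $\omega(t)\ge(t-1)/2$, and sum over the indices removed in this pass:
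\begin{align*}
\sum|z_i-\hat z_i|/\sigma_i&\le|J|+42\delta n/\nu=\big(1+42\log(2/\delta)\big)|J|,\\
\sum\sigma_i|y_i-\bar y_i|&\le2\nu|J|+44\delta n\le46\delta n .
\end{align*}
There are at most $\log_2(2n)$ passes, and their sets $J$ have total size at most $2n$. The new scaling satisfies $s_i\le\sigma_i$ and $1/s_i\le1+1/\sigma_i$, and $\|z'\|_1\le4n$. So on the first $n$ coordinates, the two $\ell_1$ diameters are $O(n\log(2/\delta))$ and $O(\delta n\log n)$. On these coordinates $|s_iy_i|\le2$, so the squared $\ell_2$ diameter of $S\cQ$ is at most four times its $\ell_1$ diameter.

On the last $m$ coordinates, \eqref{eq:budgets} gives $\|z''-\hat z''\|^2\le42\delta n$ and $\|y''-\bar z''\|^2\le22\delta n$. Since $s_i=\sqrt\delta$ there and $m\le n$, these coordinates contribute $O(n)$, $O(\delta n)$ and $O(\delta^2n)$ to the three bounds. None of these constants depends on $C_1$.
\end{proof}

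\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If $m\le T_r(\epsilon)$, read $A$ with $m$ products and solve the problem without further queries. Otherwise let $T=T_r(\epsilon/4)\le4T_r(\epsilon)\le2n$. Define $\delta_j=\psi_T(\delta_{j-1})/2$, and stop at the first $k$ with $\delta_k\le\epsilon/4$. By Lemma~\ref{lem:psi}(i), $\delta_j\le\delta_{j-1}/2$ and $\delta_j\le\psi_T^j(1)$. Hence $k\le r$ and $k=O(\log(1/\epsilon))$. Also $\delta_k\ge\psi_{2n}(\epsilon/4)/2$, so $\log(n/\delta_k)=O(\log(n/\epsilon))$.

By Lemma~\ref{lem:phase}, Lemma~\ref{lem:pass} applies in every phase. The minimum in its query bound is at most $2T$, by the definition of $\psi_T$. There are $k$ phases, each with one factorization and $O(\log n)$ passes, so the total is $O(T\log^7(n/\epsilon))$ queries. The output has value at most $f_R+4\delta_kn\le f_R+\epsilon R$.
\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}
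We build a design for which the data are linearly separable, while the algorithm's output is provably far from separating them. In this section $V\subseteq\Real^n$ is the range of $A$. A \emph{projection request} $(w,v)$ asks for the vector $u\in V$ with $y=W(v-u)\in V^\perp$. The adversary does not fix $V$ in advance. It maintains subspaces $U,Y$ and vectors $p,q$ with
\begin{equation}\label{eq:inv}
U\perp Y,\qquad p\perp Y,\qquad q\perp U,
\end{equation}
and it adds each answer $u$ to $U$ and each $y$ to $Y$. Every $V$ with $U+\Real p\subseteq V\subseteq Y^\perp$ is then consistent with all answers. The vector $p$ will be the hidden separator, and $q$ will certify that $U$ contains no good solution.

Our first lemma says when a request can be answered without giving up $p$ or $q$.

\begin{lemma}\label{lem:resist}
Assume \eqref{eq:inv}, let $(w,v)$ be a request, and put $Z=W^{1/2}(U+\Real v)+W^{-1/2}Y$. Suppose that $Z$ has codimension at least three and that
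\begin{equation}\label{eq:far}
\dist\big(aW^{1/2}p+bW^{-1/2}q,\ Z\big)^2\ge4|ab\langle p,q\rangle|\qquad\text{for all }a,b\in\Real .
\end{equation}
Then there are $u$ and $y=W(v-u)$ such that \eqref{eq:inv} holds for $U+\Real u$ and $Y+\Real y$.
\end{lemma}

\begin{proof}
After applying $W^{1/2}$ to $U,p,v$ and $W^{-1/2}$ to $Y,q$, we may assume $W=I$. The case $v=0$ is trivial, so let $\|v\|=1$. Take $g\in U+ap$ and $g'\in Y+bq$. Then $\langle g,g'\rangle=ab\langle p,q\rangle$, and by \eqref{eq:far},
\[
\langle v,g-g'\rangle^2=\|g+g'\|^2-4ab\langle p,q\rangle-\dist(g-g',\Real v)^2\le\|g+g'\|^2 .
\]
So $g+g'\mapsto\langle v,g-g'\rangle$ is a well-defined linear functional of norm at most one on the proper subspace $U+Y+\Real p+\Real q$. Represent it by a vector in that subspace, and add an orthogonal component to obtain a unit vector $\zeta$. Put $u=(v+\zeta)/2$ and $y=(v-\zeta)/2$. Then $u\perp Y+\Real q$, $y\perp U+\Real p$ and $u\perp y$.
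\end{proof}

To secure \eqref{eq:far}, the adversary adds spikes to $p$ and $q$ before each answer. It must keep both vectors nonnegative and preserve \eqref{eq:inv}. The next two lemmas supply the required corrections. The first is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:lewis}
Let $\theta>0$. Every nonzero subspace of $\Real^E$ has a basis matrix whose rows $a_i$ satisfy $\sum_ic_ia_ia_i^\top=\theta I$, where $c_i=\min\{1,1/\|a_i\|\}$.
\end{lemma}

\begin{lemma}\label{lem:spike}
Let $|E|\le N$, $\theta=N/(120d)$, and let $k$ be an integer with $1\le k\le\theta$. A vector $t\in\Real^E$, initially zero and with no frozen indices, can be updated $d$ times in the following way. Given a subspace $Z\subseteq\Real^E$ with $\dim Z\le d$, one names a vector $t^\circ$, a subspace $\cR$ with $\dim\cR\le d$, and at most $N/20$ barred indices, which include all frozen ones. For any set $J$ of $k$ unbarred indices, there is then an update
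\[
t^+\in t^\circ+\frac{\theta}{2k}\one_J+\cR\qquad\text{with}\qquad t^+-t\perp Z,
\]
after which the indices in $J$ are frozen. At all times $-1\le t_i\le1+\theta/(2k)$, and $t_i\le1$ unless $i$ is frozen.
\end{lemma}

\begin{proof}
Let the \emph{energy} be the sum of $t_i^2$ over the indices that are not frozen. We show that an update increases it by at most $\theta$. Let $t^\circ$ minimize the energy among the vectors that agree with $t$ on the frozen indices, lie in $[-1,1]$ on the others, and satisfy $t^\circ-t\perp Z$. Let $E_0$ consist of the unfrozen indices with $|t_i^\circ|\le1/2$. Then $|E\setminus E_0|\le kd+4\theta d\le5\theta d$.

Apply Lemma~\ref{lem:lewis} to $Z|_{E_0}$, taking $a_i=0$ if this space is zero. Taking traces shows that at most $\theta d$ rows have $\|a_i\|>1$. Bar these indices and those outside $E_0$, at most $6\theta d=N/20$ in all. Let $\cR$ be the space of vectors $(c_i\langle a_i,a\rangle)_{i\in E_0}$, extended by zero, as $a$ varies.

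Given $J$, put $a=\frac1{2k}\sum_{j\in J}a_j$ and $\rho_i=c_i\langle a_i,a\rangle$. Then $\|a\|\le1/2$, so $|\rho_i|\le1/2$ and $\|\rho\|^2\le\theta\|a\|^2\le\theta/4$. Since $\sum_i\rho_ia_i=\theta a$, the vector $\Delta=\frac\theta{2k}\one_J-\rho$ is orthogonal to $Z$. Set $t^+=t^\circ+\Delta$. The stated bounds on the entries hold because $\Delta$ is supported on $E_0$. Both $\pm\Delta$ are feasible directions at the minimizer $t^\circ$, so $\langle t^\circ,\Delta\rangle=0$ and hence $|\langle t^\circ,\rho\rangle|\le\theta/4$. Once $J$ is frozen, the energy has grown by at most $2|\langle t^\circ,\rho\rangle|+\|\rho\|^2\le\theta$.
\end{proof}

We now assemble the adversary. It keeps one pool of observations in reserve for each factorization. When a new weight vector appears, the adversary makes $p$ and $q$ nearly complementary on the next pool. This lowers $\langle p,q\rangle$ enough for that pool to absorb every request with these weights.

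\begin{proposition}\label{prop:hard}
Let $n,m,r,\epsilon,T$ be as in Theorem~\ref{thm:main}(ii), let $B=\sqrt\lambda I$ with $\lambda\ge0$, and put $\beta=125\epsilon$. For every deterministic algorithm with $r$ factorizations and at most $T$ queries, there are a matrix $A$ of full column rank, a point $x^*$ and a vector $q\in[0,1]^n$ such that:\\
(i) $\one^\top A=0$, $(Ax^*)_i\ge\beta$ for $i<n$, $\|Ax^*\|_1\le2n$, and $\|x^*\|\le2n^2/\epsilon$;\\
(ii) $q_n=0$, at least $n/3$ entries of $q$ equal $1/2$, and the output on $A$ satisfies $\langle q,A\hat x\rangle=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: parameters.} Let $r_0=r$ if $r<\log_2(1/\epsilon)$, and $r_0=0$ otherwise. Put
\[
d=2T+2,\qquad N=2\Big\lfloor\frac{n}{4(r_0+1)}\Big\rfloor,\qquad\theta=\frac N{120d},\qquad T'=\frac n\theta=O(\bar rT).
\]
By Lemma~\ref{lem:psi}(ii), a small enough $c_0$ ensures $T'\le\min\{m,T_r(8\beta)\}/44$. In particular $\theta\ge88$ and $d\le m/2$.

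If $r_0=r$, put $\delta_l=\frac18\psi^{l-1}_{T_r(8\beta)}(1)$ for $l=1,\dots,r+1$. If $r_0=0$, put $\delta_1=\beta$. In both cases $1/8\ge\delta_1\ge\dots\ge\delta_{r_0+1}=\beta$. Since $22^{3/2}>96$, Lemma~\ref{lem:psi} gives
\begin{equation}\label{eq:levels}
\psi_{T'}(\delta_l)\ge96\,\delta_{l+1}\quad(l\le r_0),\qquad\psi_{T'}(\beta)\ge96\,\beta\quad\text{if }r_0=0 .
\end{equation}

\emph{Step 2: the state.} Choose disjoint pools $E_1,\dots,E_{r_0+1}\subset\{1,\dots,n-1\}$ of size $N$. The remaining indices below $n$, at least $n/3$ of them, are \emph{passive}. We always have
\[
p_i=\beta+\xi_i\quad(i<n),\qquad p_n=-\sum_{i<n}p_i,\qquad q_n=0,
\]
with $\xi_i=0$ and $q_i=1/2$ on the passive indices. Initially $\xi=1$ and $q=\delta_l$ on $E_l$, while $U=\{0\}$ and $Y=\Real\one$. The sums of $\xi$ and of $q$ over each pool never change. We will have $\dim U<d$ and $\dim Y\le d$ throughout.

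A pool is either \emph{dormant} or \emph{open}. On a dormant pool, $\xi$ and $q$ keep their initial values, and every vector of $Y$ is constant. An open pool $E_l$ has subsets $I,I'$ and a number $\bar\delta\in\{\delta_l,2\delta_l\}$ with
\[
\xi=\frac N{|I|}(\one+t)\ \text{ on }I,\qquad\xi=0\ \text{ on }E_l\setminus I,\qquad q=\bar\delta(\one+t')\ \text{ on }I' .
\]
The vector $t$ is updated by Lemma~\ref{lem:spike} with $k=1$ and $Z=Y|_I$. The vector $t'$ is updated with $k=\lceil2\delta_l\theta\rceil\le\theta/3$ and $Z=U|_{I'}+\Real\one$. These updates preserve \eqref{eq:inv} and the pool sums. They keep $\xi\ge0$ and $0\le q_i\le2\delta_l(2+\theta/(2k))\le1$. The last pool is open from the start, with $I=I'=E_{r_0+1}$ and $\bar\delta=\beta$. None of its indices will be frozen for both $t$ and $t'$.

Let $w^0$ equal $(n/\epsilon)^2$ on half of the last pool and $1$ elsewhere. Requests with these weights will serve the products with $A^\top$, and we assign them to the last pool. Requests that come from the algorithm's $l$th factorization are assigned to $E_l$ if $r_0=r$, and to the last pool if $r_0=0$.

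\emph{Step 3: opening a pool.} The pool $E_l$, $l\le r_0$, is opened when the first request $(w,v)$ is assigned to it. Divide it into halves $E^+$ and $E^-$ so that no weight in $E^-$ exceeds a weight in $E^+$. Let $\eta$ be a vertex of the nonempty polytope
\[
\big\{\eta\in[0,2]^{E_l}:\ \eta-\one\perp U|_{E_l}+\Real\one_{E^+}+\Real\one_{E^-}\big\}.
\]
At most $d+1$ entries of $\eta$ lie strictly between $0$ and $2$, and $\eta$ has mean one on each half. So the sets $I=\{i\in E^+:\eta_i=0\}$ and $I'=\{i\in E^-:\eta_i=2\}$ each have at least $N/4-d-1\ge N/5$ elements. On $E_l$, set $q=\delta_l\eta$, $\xi=(N/|I|)\one_I$ and $\bar\delta=2\delta_l$. The change in $q$ is orthogonal to $U$. The change in $p$ is orthogonal to $Y$, because it has sum zero and the vectors of $Y$ are constant on the pool.

From now on, $\xi$ and $q$ have disjoint supports in $E_l$. A dormant pool $E_j$ contributes $N\delta_j$ to $\sum_i\xi_iq_i$. On the last pool, each index has $\xi_i\le2$ or $q_i\le2\beta$, so $\xi_iq_i\le2q_i+2\beta\xi_i$ and the contribution is at most $4N\beta$. The pools open in order and contain at most $n/2$ indices. So once $E_1,\dots,E_l$ are open, where $0\le l\le r_0$, we have
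\begin{equation}\label{eq:gap}
0\le\langle p,q\rangle\le\beta n+2n\delta_{l+1}\le3n\delta_{l+1}.
\end{equation}

\emph{Step 4: answering a request.} Let $(w,v)$ be assigned to the open pool $E_l$. Put $\Omega=n/\epsilon$ if it serves a product, and $\Omega=1$ otherwise. Apply the first part of Lemma~\ref{lem:spike} to $t$ and $t'$. Let $p^\circ,q^\circ$ be the vectors that correspond to $t^\circ,(t')^\circ$, and let $\cR,\cR'$ be the two subspaces.

There are disjoint sets of candidates in $I$ and in $I'$, each with at least $N/10$ indices barred for neither vector, such that every weight in the first set is at least $\Omega^2$ times every weight in the second. For $l\le r_0$ this follows from Step 3. For the last pool, take its heavier and lighter halves and delete the barred indices.

Let $Z_0\subseteq\Real^{E_l}$ be the restriction to $E_l$ of
\[
W^{1/2}(U+\Real v+\Real p^\circ+\cR)+W^{-1/2}(Y+\Real q^\circ+\cR').
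\]
Its dimension is at most $7d$. Hence, among any $36d$ orthonormal vectors, one has squared projection onto $Z_0$ at most $1/4$. Since $N/10=12\theta d$, we can choose a candidate $i\in I$ such that $e_i$ has this property. Since $k\le\theta/3$, the candidates in $I'$ contain $36d$ disjoint sets of size $k$. Choose one, $J$, such that the unit vector $g$ along $W^{-1/2}\one_J$ has the property too. As $e_i\perp g$,
\[
\dist(ae_i+bg,Z_0)^2\ge\tfrac12(a^2+b^2)\ge|ab| .
\]
Update $t$ with the set $\{i\}$ and $t'$ with the set $J$. On $E_l$ and modulo $Z_0$, the new vectors $W^{1/2}p$ and $W^{-1/2}q$ are positive multiples of $e_i$ and $g$. Because $k\le\max\{1,4\delta_l\theta\}$, the product of the two coefficients is at least
\[
\Omega\cdot\frac\theta2\cdot\frac{\delta_l\theta}{2\sqrt k}\ \ge\ \frac\Omega8\min\big\{\delta_l\theta^2,\ \delta_l^{1/2}\theta^{3/2}\big\}=\frac{\Omega n}{8}\,\psi_{T'}(\delta_l).
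\]
This is at least $4\langle p,q\rangle$. For a request from a factorization, that follows from \eqref{eq:levels} and \eqref{eq:gap}. For a product, it follows from $\psi_{T'}(\beta)\ge\beta/n$ and $\langle p,q\rangle\le n$.

Let $U_0$ be the space of vectors supported on the dormant pools with sum zero on each. Then \eqref{eq:inv} holds with $U+U_0$ in place of $U$, and we apply Lemma~\ref{lem:resist} to this larger space. The space $Z$ of that lemma restricts to a subspace of $Z_0$ on $E_l$. So its codimension is at least $N-7d\ge3$, and \eqref{eq:far} holds because restriction does not increase distances. Answer with the resulting $u$, add $u$ to $U$, and add $y$ to $Y$. Since $y\perp U_0$, the vector $y$ is constant on every dormant pool. All invariants are preserved.

\emph{Step 5: answering queries.} We arrange that $A^\top W_0A=I$, where $W_0=\diag(w^0)$. The adversary maintains a linear isometry $A_0$ from a subspace $X\subset\Real^m$ onto $U$, where $U$ carries the inner product of $W_0$. Whenever a request enlarges $U$, it extends $X$ and $A_0$ arbitrarily. Queries are answered as follows.
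\begin{itemize}
\item For $Ax$ with $x\notin X$, first choose a $W_0$-unit vector that is $W_0$-orthogonal to $U$ and orthogonal to $Y$ and $q$. Add it to $U$ as the image of the normalized component of $x$ orthogonal to $X$. In either case return $A_0x$.
\item For $A^\top y$, answer the request $(w^0,W_0^{-1}y)$ and return $A_0^{-1}u$.
\item For $H_w^{-1}c$, note that $H_w=A^\top\tilde WA$ with $\tilde W=W+\lambda W_0$. Obtain $Ac$ as in the first case. Then answer the request with weights $\tilde W$ and $v=\tilde W^{-1}W_0Ac$, and return $A_0^{-1}u$.
\end{itemize}
Treat the output $\hat x$ as one more product, so that $A_0\hat x\in U$. There are at most $T$ requests, $\dim U\le2T+1$, and $\dim Y\le T+1$, as assumed above.

Finally, choose an $m$-dimensional subspace $V$ with $U+\Real p\subseteq V\subseteq Y^\perp$, which is possible since $d\le m\le n-d$. Extend $A_0$ to an isometry $A$ from $\Real^m$ onto $V$. Every request satisfies the normal equation $A^\top W(v-u)=0$, so all answers are correct for $A$. The deterministic algorithm therefore produces the same run on $A$. Define $x^*$ by $Ax^*=p$. Then $\|p\|_1\le2(\beta n+n/2)\le2n$ and $\|x^*\|=\|W_0^{1/2}p\|\le2n^2/\epsilon$. The other claims follow from $\one\in Y$, $\xi\ge0$ and $q\perp U$.
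\end{proof}

\section{Application to Kernel Regularized Learning}\label{sec:kernel}
With a kernel matrix $K$ and a sketching matrix $G$, the problem of \citet{heng2025} is \eqref{eq:f} with $A=KG^\top$ and $B^\top B=\lambda GKG^\top$. In the original units, the first matrix that Algorithm~\ref{alg:main} factorizes is
\[
\frac nR\,GK^2G^\top+\lambda GKG^\top .
\]
Apart from the damping term, this is their majorant for smoothed quantile regression with bandwidth $h=R/(\sqrt{2\pi}\,n)$. Conversely, every design in Proposition~\ref{prop:hard} is a sketched kernel problem: taking $K=AA^\top$ and $G=(A^\top A)^{-1}A^\top$ gives $KG^\top=A$ and $GKG^\top=I$.

We now prove Theorem~\ref{thm:main}(ii). For each loss we choose a margin $\mu>0$ and set $R=2n\mu/\beta$. The responses below do not depend on $A$. Take $A,x^*,q$ from Proposition~\ref{prop:hard}, and put $x^\dagger=(\mu/\beta)x^*$, $z^\dagger=Ax^\dagger$ and $\hat z=A\hat x$. Since $\one^\top z^\dagger=0$,
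\[
\|z^\dagger\|_1\le R,\qquad z_i^\dagger\ge\mu\quad(i<n),\qquad -R/2\le z_n^\dagger\le-\mu .
\]
If $\lambda\le\epsilon^3/(n^2R)$, the penalty at $x^\dagger$ is at most $\epsilon R$. Since $\mu n/20=\beta R/40>3\epsilon R$, it suffices to show that
\begin{equation}\label{eq:excess}
\sum_i\ell_i(\hat z_i)-\sum_i\ell_i(z_i^\dagger)\ge\mu n/20 .
\end{equation}

\subsection{Kernel Smoothed Quantile Regression}\label{sec:quantile}
For $0<\tau<1$, the check loss is $\rho_\tau(t)=t_+-(1-\tau)t$. Let $\ell_i(z)=\ell_{h,\tau}(b_i-z)$, where $\ell_{h,\tau}$ is the convolution of $\rho_\tau$ with a Gaussian of standard deviation $h\ge0$. Then $\rho_\tau\le\ell_{h,\tau}\le\rho_\tau+h$, and $h=0$ gives the check loss itself.

Take $\mu=1+12h$, $b_i=\mu$ for $i<n$, and $b_n=-R/2$. Because $\one^\top A=0$, the total check loss on the range of $A$ equals $\sum_i(b_i-z_i)_+$ plus a constant. This sum vanishes at $z^\dagger$, whereas
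\[
\sum_i(b_i-\hat z_i)_+\ge\sum_iq_i(b_i-\hat z_i)=\mu\sum_iq_i\ge\mu n/6 .
\]
Smoothing changes the difference by at most $nh\le\mu n/12$, which proves \eqref{eq:excess}.

\begin{remark}
Let $\kappa=\min\{\tau,1-\tau\}$. Since $\ell_{h,\tau}\ge\kappa|\cdot|$, the choice $R=2f(0)/\kappa$ gives $f_R=\min f$. So Theorem~\ref{thm:main}(i) gives error $2\epsilon f(0)/\kappa$, with a query count independent of $h$, $\lambda$ and $K$. For comparison, smoothing the check loss with $h\asymp\epsilon R/n$ and using the $O(k^{-2})$ rate of extrapolation in the norm of the majorant gives $O(\sqrt n/\epsilon)$ iterations \citep{nesterov2005}.

For $h=\lambda=0$ and fixed $\tau$, both bounds also hold for the requirement $f(\hat x)\le(1+O(\epsilon))\min f$. The least squares fit is within a factor $\sqrt n/\kappa$ of optimal. Restarting $O(\log(n/\kappa))$ times with $r=1$ and constant accuracy reduces this factor to three, and it uses only multiples of $A^\top A$. One more run then gives the required accuracy. In the hard instance, $\min f\le\|b\|_1\le R$, so the lower bound carries over.
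\end{remark}

\subsection{Kernel Logistic Regression and Support Vector Machines}
Give the observations $i<n$ the label $b_i=1$, and let $b_n=-1$. Then $b_iz_i^\dagger\ge\mu$ for every $i$.

For the hinge loss $\ell_i(z)=(1-b_iz)_+$, take $\mu=1$. The total loss is zero at $z^\dagger$, and it is at least $\sum_iq_i(1-\hat z_i)\ge n/6$ at $\hat z$.

For the logistic loss $\ell_i(z)=\log(1+\exp(-b_iz))$, take $\mu=3$. The total loss at $z^\dagger$ is at most $n\exp(-3)<0.05n$. For $t\in[0,1]$, Fenchel's inequality gives
\[
\log(1+\exp(-z))\ge-tz-t\log t-(1-t)\log(1-t).
\]
Sum this over $i<n$ with $t=q_i$. The linear terms cancel, so the total loss at $\hat z$ is at least $(n/3)\log2>0.23n$. Thus \eqref{eq:excess} holds for both losses, and the proof of Theorem~\ref{thm:main} is complete.\qed

\section{Conclusion}\label{sec:conclusion}
Up to logarithmic factors, the range between fixed curvature and a fresh factorization at every step is described by one map. With $T$ queries, each factorization improves the accuracy from $\delta$ to $\psi_T(\delta)$, and no deterministic algorithm does better after $r$ factorizations than the $r$th iterate of this map. This gives a worst-case justification for recycling matrix decompositions. At constant accuracy one factorization is as good as any number, and at accuracy $\epsilon$ there is no need for more than $\lceil\log_2(1/\epsilon)\rceil$.

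The result has three limits. First, it counts queries. Algorithm~\ref{alg:main} solves auxiliary convex programs on stored vectors, and we make no claim about its running time or its practical speed relative to QMME. Second, the lower bound does not cover randomized algorithms, or algorithms that inspect the entries of the factors. We do not know whether randomization changes the exponents when $m$ is proportional to $n$. Third, our losses are scalar. In multinomial regression a general reweighting destroys the Kronecker structure behind the Sylvester solver of \citet{heng2025}, and the optimal trade-off among factorizations that preserve this structure remains open.

\appendix
\section{Additional Proofs}\label{sec:appendix}
\subsection{Proof of Lemma~\ref{lem:psi}}
\begin{proof}
The quantity $\psi_T^r(1)$ is continuous in $T$ and decreases strictly from $\infty$ to $0$, so $\psi_T^r(1)=\epsilon$ has a unique solution $T$. Since $\psi_T$ is increasing, its iterates at $1$ are monotone, and they decrease because $\epsilon<1$. The second branch of $\psi_T(\delta)$ attains the minimum exactly when $\delta\le T/n$. So the iterates follow the first branch for some number of steps, and the second branch afterwards. For any $k$, applying the first branch $k$ times and then the second $r-k$ times gives
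\[
(n/T^3)^{\alpha_k}(n/T^2)^{r-k}\ge\psi_T^r(1)=\epsilon,
\]
with equality for some $k$. Solving for $T$ yields $T=T_r(\epsilon)$. If $\psi_T(\delta)>\delta$ for some $\delta\in(\epsilon,1]$, then $\psi_T^r(1)\ge\psi_T^r(\delta)>\epsilon$, a contradiction. This proves (i).

The first two inequalities of (ii) follow from the definition of $\psi_T$. They give $\psi^r_{\kappa T}(1)\le\psi_T^r(1)/\kappa$, which implies the third.

For (iii), both branches of $\psi_T(\epsilon)$ are at least $\epsilon$ when $T=T_\infty(\epsilon)$. Hence $\psi_T^r(1)\ge\epsilon$ and $T_r(\epsilon)\ge T_\infty(\epsilon)$. When $T=2T_\infty(\epsilon)$, we have $\psi_T(\delta)\le\max\{\delta,\epsilon\}/2$. So $\psi_T^r(1)\le\max\{2^{-r},\epsilon\}$, which gives the last claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lewis}}
\begin{proof}
Let $a_i^0$ be the rows of any basis matrix. Let $\phi(t)=t^2/2$ for $t\le1$ and $\phi(t)=t-1/2$ for $t\ge1$. Consider
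\[
\sum_i\phi(\|Ma_i^0\|)-\theta\log|\det M|
\]
over invertible matrices $M$. The rows span the whole space, so this function tends to infinity as $\|M\|\to\infty$, and also as $\det M\to0$ with $M$ bounded. Hence it has a minimizer $M$. Put $a_i=Ma_i^0$. The gradient of $\phi(\|\cdot\|)$ at $a_i$ is $c_ia_i$. Differentiating along $(I+t\Delta)M$ at $t=0$ gives $\sum_ic_ia_i^\top\Delta a_i=\theta\operatorname{tr}\Delta$ for every matrix $\Delta$, which is the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Barndorff-Nielsen(1978)]{barndorff1978}
O.~Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem[B\"ohning and Lindsay(1988)]{bohning1988}
D.~B\"ohning and B.~G. Lindsay. Monotonicity of quadratic-approximation algorithms. \emph{Annals of the Institute of Statistical Mathematics}, 40, 1988.

\bibitem[Boyd et~al.(2011)]{boyd2011}
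S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Foundations and Trends in Machine Learning}, 3, 2011.

\bibitem[Bubeck and Eldan(2015)]{bubeck2015}
S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{COLT}, 2015. arXiv:1412.1587.

\bibitem[Bubeck et~al.(2020)]{bubeck2020}
S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. In \emph{SODA}, 2020.

\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.

\bibitem[Chin et~al.(2013)]{chin2013}
H.~H. Chin, A.~Madry, G.~L. Miller, and R.~Peng. Runtime guarantees for regression problems. In \emph{ITCS}, 2013.

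\bibitem[Christiano et~al.(2011)]{christiano2011}
P.~Christiano, J.~A. Kelner, A.~Madry, D.~A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In \emph{STOC}, 2011.

\bibitem[Csisz\'ar(1975)]{csiszar1975}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3, 1975.

\bibitem[Derezi\'nski et~al.(2026)]{derezinski2026}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem[Diakonikolas and Kornowski(2026)]{diakonikolas2026}
J.~Diakonikolas and G.~Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

\bibitem[Doikov et~al.(2023)]{doikov2023}
N.~Doikov, E.~M. Chayti, and M.~Jaggi. Second-order optimization with lazy Hessians. In \emph{ICML}, 2023.

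\bibitem[Ene and Vladu(2019)]{ene2019}
A.~Ene and A.~Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. In \emph{ICML}, 2019. arXiv:1902.06391.

\bibitem[Heng and Wang(2025)]{heng2025}
Q.~Heng and C.~Wang. Inertial quadratic majorization minimization with application to kernel regularized learning. arXiv:2507.04247, 2025.

\bibitem[Karmarkar(1984)]{karmarkar1984}
N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4, 1984.

\bibitem[Kornowski and Shamir(2025)]{kornowski2025}
G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. In \emph{COLT}, 2025.

\bibitem[Lee and Sidford(2014)]{lee2014}
Y.~T. Lee and A.~Sidford. Path finding methods for linear programming. In \emph{FOCS}, 2014.

\bibitem[Lemar\'echal et~al.(1995)]{lemarechal1995}
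C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov. New variants of bundle methods. \emph{Mathematical Programming}, 69, 1995.

\bibitem[Lewis(1978)]{lewis1978}
D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 1978.

\bibitem[Loginov et~al.(2026)]{loginov2026}
T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2005)]{nesterov2005}
Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103, 2005.

\bibitem[Portnoy and Koenker(1997)]{portnoy1997}
S.~Portnoy and R.~Koenker. The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. \emph{Statistical Science}, 12, 1997.

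\bibitem[Renegar(1988)]{renegar1988}
J.~Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Mathematical Programming}, 40, 1988.

\bibitem[Zhang et~al.(2026)]{zhang2026}
X.~Zhang, L.~Chen, C.~Liu, and J.~Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.
\end{thebibliography}

\end{document}
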